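# Explanation Complexity Is NEXP-Complete, Even for Tree-Shaped Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedenberg and Halpern (2018) combine the causal models of experts with different focus areas by asking whether one model can explain another. They propose discounting a combination according to the number of contexts that the explanation needs, and show that deciding whether an explanation exists is $\Pi_2^P$-complete. We show that deciding whether $k$ contexts suffice, with $k$ in binary, is NEXP-complete. The lower bound holds even if every variable is binary and has at most one child and at most 22 parents, although for such models the existence of an explanation can be decided in linear time. It also holds for approximation within a factor of $1+N^{-\epsilon}$, where $N$ is the number of variables and $\epsilon>0$ is fixed. Consequently, no polynomial-time algorithm can compare combinations under a weighting rule that strictly penalizes complexity. The proof also shows that deciding whether the direct product of a given list of hypergraphs has a transversal of size $k$ is NEXP-complete.

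## 1 Introduction

A decision-maker who consults several experts often finds that their accounts differ because they looked at different things. One laboratory may have varied a collection of treatments while ignoring the background conditions, while another modeled the background as well. The second laboratory may be able to account for everything that the first observed, by supposing that the background conditions were suitable. This account is convincing if one or two settings of the background suffice. It is much less so if each experiment needs its own.

Alrajeh, Chockler, and Halpern (2018) studied how to combine causal models that differ in their level of detail. Friedenberg and Halpern (2018) (FH from now on) treated differences in focus. They define when one model *can explain* another, and call the least number of contexts needed the *explanation complexity*. Their rules for weighting combined models depend on this number through its multi-variable version, *combination complexity*. FH prove that the can-explain relation is $\Pi_2^P$-complete, but do not determine the cost of computing the weights.

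There are two natural hopes. One is that the weights, like the relation, can be computed within the polynomial hierarchy. The other is that both become tractable when the causal structure is simple, as happens for several other causal queries (Eiter and Lukasiewicz 2006). We show that the can-explain relation does become tractable on tree-shaped binary models of bounded in-degree. However, comparing explanation complexity with a number given in binary is NEXP-complete on these same models, for in-degree 22. Since NP $\ne$ NEXP, this rules out a polynomial-time algorithm without any unproved assumption.

Explanation complexity is the optimum of an exponentially large set-cover problem. Many NP-complete problems become NEXP-complete when the instance is described by a circuit (Papadimitriou and Yannakakis 1986) or an ordered decision diagram (Feigenbaum et al. 1999), so hardness for unrestricted models is not surprising. The closest results that we know of are those of Willard (2010) and ten Cate and Dalmau (2012), who show that deciding whether a product of relational structures has a homomorphism to a given structure is NEXP-complete. Gupta et al. (2025) study other problems on graphs given in factored form.

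In a decision diagram, the parts of the input are coordinated by the current node. In a product of structures, the factors are coordinated by their shared relation symbols. Our models have no such device. The outcome is a conjunction of mechanisms that have no variables in common, and each mechanism reports one bit. The resulting covering problem is a direct product of hypergraphs, as studied by McEliece and Posner (1971), Berge and Simonovits (1974), and Lovász (1975). Our main technical step shows that minimizing the number of contexts can itself force independent mechanisms to agree on a common state. The approximation gap comes from the arithmetization method of Babai, Fortnow, and Lund (1991).

Section 2 reviews the FH definitions and gives the linear-time algorithm. Section 3 shows how to force agreement. We prove the lower bound in Section 4, apply it to weighting in Section 5, and discuss what remains open in Section 6.

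## 2 Causal Models and Explanation Complexity

A *causal model with focus* has finitely many exogenous and endogenous variables with finite ranges, a structural equation for each endogenous variable, and a focus function $\mathcal G$. The *parents* of $Y$ are the variables on which its equation depends. The focus set $\mathcal G(Y)$ consists of the variables whose effect on $Y$ the expert considered. It contains the parents of $Y$, but not $Y$. All models are acyclic. Ranges are listed explicitly, and equations are given by tables or by formulas that can be evaluated in polynomial time.

A *context* $\vec u$ is a setting of the exogenous variables. We write $(M,\vec u)\models[\vec X\gets\vec x](C=b)$ if $C$ has value $b$ in context $\vec u$ when $\vec X$ is set to $\vec x$. As in FH, an intervention on an exogenous variable overrides its value in the context, and the next definition applies to both exogenous and endogenous $C$.

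**Definition 2.1 (FH).** $M_1$ *can explain* $M_2$ with respect to $C$ *using* a set $W$ of contexts if

- (a) $C$ has the same range in both models,
- (b) $\mathcal G_2(C)\subseteq\mathcal G_1(C)$, and
- (c) whenever $(M_2,\vec u_2)\models[\mathcal G_2(C)\gets\vec x](C=b)$, there is some $\vec u_1\in W$ such that $(M_1,\vec u_1)\models[\mathcal G_2(C)\gets\vec x](C=b)$.

We write $M_1\succeq_C M_2$ if there is such a set $W$. The least size of such a set is the *explanation complexity* $\mu_C(M_1,M_2)$.

Two models are *compatible* if, for each shared variable, one of them can explain the other. Their *combination complexity* is the least size of a single set of contexts that suffices for all shared variables. The combination $M_1\oplus M_2$ takes its description of each variable from the explaining model, or from the only model that has the variable. It is defined if the result can explain each $M_i$ with respect to every variable of $M_i$.

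**Definition 2.2.** A *$d$-tree model* is a model in which every variable is binary and has at most one child and at most $d$ parents. Its equations are given by tables.

The parent graph of a tree model is thus a forest.

**Proposition 2.3.** *For fixed $d$, whether $M_1\succeq_C M_2$ can be decided in linear time for $d$-tree models.*

*Proof.* Conditions (a) and (b) are checked directly. For (c), consider in turn each of the at most $2^d$ settings of the parents of $C$ in $M_2$. The setting determines the set $A^*$ of values of $C$ that must be explained. (If $C$ is exogenous in $M_2$, then $A^*=\{0,1\}$.)

Each intervention on $\mathcal G_2(C)$ that extends the setting determines, for each variable $Y$ of $M_1$, the set of values that $Y$ takes as the context varies. Let $\mathcal A_Y$ be the family of sets that arise in this way. It has at most three members, and is immediate if $Y$ is exogenous or belongs to $\mathcal G_2(C)$. Otherwise, the parents $Y_1,\dots,Y_q$ of $Y$ are the roots of disjoint subtrees. So $\mathcal A_Y$ consists of the images of the sets $A_1\times\dots\times A_q$, with $A_i\in\mathcal A_{Y_i}$, under the equation for $Y$. We compute these families bottom-up and check that every member of $\mathcal A_C$ contains $A^*$. ∎

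## 3 Explanations with Independent Mechanisms

### 3.1 Covering systems

It is convenient to separate the covering problem from the causal notation.

**Definition 3.1.** A *covering system* $H$ consists of a finite set of *points*, a finite set of *tiles*, and a relation saying which tiles cover which points. The least number of tiles that together cover all points is denoted $\tau(H)$, and may be infinite.

A *$d$-formula* for $H$ is a Boolean formula over disjoint lists of variables $\vec X$ and $\vec U$, with arbitrary gates of fan-in at most $d$, in which each variable occurs at most once. The settings of $\vec X$ must map onto the points, and those of $\vec U$ onto the tiles, in such a way that the formula is true exactly when the tile covers the point.

We use three operations. In each case, formulas for the operands, on disjoint variables, can be combined by one gate of fan-in at most 4.

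- The *product* $H\times H'$ has pairs of points as points and pairs of tiles as tiles. Covering must hold in both coordinates. The new gate is a conjunction.
- The *join* has pairs of points as points, and its tile set is the disjoint union of the two tile sets. A tile covers a pair if it covers the component from its own system. A new $U$-variable selects the subformula.
- The *sum* takes the disjoint union of the point sets and of the tile sets. A tile covers what it did before, together with all points of the other system. A new $X$-variable and a new $U$-variable each select an operand. The gate is true if they differ, and otherwise returns the selected subformula.

**Example 3.2.** Let $\mathit{EQ}$ have points and tiles $\{0,1\}$, with each tile covering only the equal point. Then $\tau(H\times\mathit{EQ})=2\tau(H)$, since the product consists of two disjoint copies of $H$.

In general, $\tau$ is not multiplicative. Suppose that a mechanism works exactly when a three-valued treatment differs from a three-valued background factor. Two contexts are needed to explain why it worked under every treatment. For two independent copies of the mechanism, three contexts suffice, namely $(0,0)$, $(1,1)$, and $(2,2)$, because each of the two treatments rules out only one of them. Thus a smallest explanation may coordinate mechanisms that have no causal connection. □

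**Lemma 3.3.** *Given a $d$-formula for $H$, where $2\le\tau(H)<\infty$ and $d$ is fixed, we can construct in polynomial time $d$-tree models $M_1$ and $M_2$ such that the only equation of $M_2$ is $C=1$, the combination $M_1\oplus M_2$ is defined, and both $\mu_C(M_1,M_2)$ and the combination complexity equal $\tau(H)$.*

*Proof.* The exogenous variables of $M_1$ are $\vec X$ and $\vec U$. Its endogenous variables are the gates, with $C$ the output gate. The focus set of $C$ contains all other variables, and that of any other gate consists of its inputs. The model $M_2$ has exogenous variables $\vec X$, the equation $C=1$, and $\mathcal G_2(C)=\vec X$. All exogenous variables have empty focus sets.

An intervention on $\vec X$ overrides the $\vec X$-part of a context. So a set of contexts explains $M_2$ with respect to $C$ iff its $\vec U$-parts represent a cover, and $\mu_C(M_1,M_2)=\tau(H)$. By condition (b), $M_2$ cannot explain $M_1$ with respect to $C$, so the combination complexity is at least $\tau(H)$.

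To explain a variable in $\vec X$, we need only contexts that give it each of its values. Take an optimal set of contexts for $C$, and set the $\vec X$-part to all zeros in one of them and to all ones in another. This set works for every variable of $M_2$. It follows also that $M_1\oplus M_2$ is defined and equals $M_1$. ∎

### 3.2 Forcing agreement

We now strengthen the coordination seen in Example 3.2. Each mechanism will have $S$ possible *states*, and a smallest cover will have to use the same state in all of them.

Fix $S\ge1$ and put $\nu=2S$. Choose $K$ so large that
$$n:=K-\nu-1>\binom{3\nu+3}{3},$$
and put $g=K-2\nu$. For each state $s\in\{1,\dots,S\}$, let $V_s$ be a set of *tokens* divided into *groups* numbered $1,\dots,g$. There are $s$ groups of size five and $2(S-s)$ groups of size three, and the rest have size one. Thus $|V_s|=g+4S=K$. The sets $V_s$ are disjoint, and $V$ is their union.

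A *strike* is a set of at most two tokens from one group. Since all groups have odd size, exhausting $V_s$ takes $(K+g)/2=n+1$ strikes. In particular,
$$\text{any $n$ strikes miss some token of $V_s$.}\tag{1}$$
A *volley* is a subset of $V$ whose intersection with each $V_s$ is a strike. It is *small* if it has at most two tokens altogether.

A *row* is an element of $V^n$, with coordinates numbered $0,\dots,n-1$. A volley used at coordinate $i$ *eliminates* the rows whose $i$th token it contains. A list of rows *survives* if we cannot eliminate all of them by using one small volley at each coordinate.

**Proposition 3.4.** *A surviving list has at least $K$ rows. If it has exactly $K$, then all tokens in all its rows belong to the same set $V_s$.*

*Proof.* Consider a surviving list of exactly $K$ rows, treating repeated rows as distinct objects. We show that all its tokens belong to one state and that no two rows agree in any coordinate. This suffices, since a shorter surviving list could be extended to length $K$ by repeating a row.

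Call a set of rows an *$i$-set* if one small volley at coordinate $i$ eliminates all of them. Every single row is an $i$-set. Let $G_i$ be the graph on the rows whose edges are the $i$-sets of size two. Two rows are adjacent in $G_i$ exactly when their $i$th tokens lie in the same group or belong to different states.

*Claim 1.* There are no disjoint nonempty sets $A_1,\dots,A_q$ and distinct coordinates $i_1,\dots,i_q$ such that each $A_j$ is an $i_j$-set and $\sum_j(|A_j|-1)\ge\nu+1$.

Indeed, eliminating these sets would leave at most $K-q-\nu-1=n-q$ rows, which the other coordinates could eliminate one at a time.

*Claim 2.* There is a coordinate $o$ such that, for every coordinate $i$,

- (a) no $i$-set of size two is disjoint from a matching of $\nu$ edges in $G_o$, and
- (b) no $i$-set of size three is disjoint from a matching of $\nu-1$ edges in $G_o$.

We use a representative family, as in Monien (1985). Regard rows and coordinates as different objects, and let $\mathcal A$ consist of the three-element sets $e\cup\{i\}$ with $e$ an edge of $G_i$. Choose a minimal subfamily $\mathcal B\subseteq\mathcal A$ with the following property: every set of at most $3\nu$ objects that is disjoint from some member of $\mathcal A$ is disjoint from some member of $\mathcal B$. By minimality, each $J\in\mathcal B$ has a set $Y_J$ of at most $3\nu$ objects that is disjoint from $J$ and meets every other member of $\mathcal B$.

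Bollobás's (1965) theorem says that if $|J_j|\le a$ and $|Y_j|\le b$ for all $j$, and $J_j\cap Y_{j'}=\emptyset$ exactly when $j=j'$, then there are at most $\binom{a+b}{a}$ pairs $(J_j,Y_j)$. Hence $|\mathcal B|\le\binom{3\nu+3}{3}<n$. Let $o$ be a coordinate that occurs in no member of $\mathcal B$.

Suppose that an $i$-set $A$ and a matching violate (a) or (b). We replace the edges of the matching one at a time, assigning a coordinate to each new edge. To replace $e$, let $Y$ consist of the rows of $A$, the rows of the other current edges, the coordinates already assigned, and $i$ if $i\ne o$. Then $|Y|\le3\nu$, and $Y$ is disjoint from $e\cup\{o\}\in\mathcal A$. So $Y$ is disjoint from some $e'\cup\{i'\}\in\mathcal B$. Replace $e$ by $e'$ and assign it $i'$. Note that $i'\ne o$, so $i'\neq i$ even if $i=o$. At the end, $A$ and the new edges contradict Claim 1. This proves Claim 2.

For $a=1,\dots,g$, let the *class* $R_a$ consist of the rows whose $o$th token lies in a group numbered $a$, of any state. Each class is a clique of $G_o$. If $g'$ classes have odd size, then $G_o$ has a matching of $(K-g')/2$ edges. If $g'<g$, this integer is at least $\nu+1$, contradicting (a) with $i=o$. So all $g$ classes have odd size.

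Deleting two rows from different classes therefore leaves a matching of $\nu$ edges in $G_o$. By (a), every edge of every $G_i$ lies within a class. In particular, $G_i$ is disconnected. It would be connected if tokens of two different states occurred at coordinate $i$, so all the $i$th tokens belong to one set $V_{s_i}$.

The rows whose $i$th token lies in a given group of $V_{s_i}$ form a clique of $G_i$, and so lie in one class. There are $g$ groups and $g$ nonempty classes, so these sets of rows are exactly the classes.

Suppose that two rows have the same $i$th token. Their class has odd size, so it contains a third row, and the three rows form an $i$-set. Deleting them leaves a matching of $\nu-1$ edges in $G_o$, contradicting (b). Thus coordinate $i$ uses each of the $K$ tokens of $V_{s_i}$ exactly once. It follows that $s_i$ is the number of classes of size five, which does not depend on $i$. ∎

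## 4 Computational Complexity

The reduction has three steps. We start from a satisfiability problem with restricted dependencies. We express it as a problem of covering by boxes whose sides must all come from one state. We then use Proposition 3.4 to remove that requirement.

### 4.1 Dependency formulas

We use a quantitative form of dependency quantified Boolean formulas (Peterson and Reif 1979).

**Definition 4.1.** A *dependency formula* $\Phi$ consists of a CNF over $y_1,\dots,y_t$ with three distinct variables in each clause, a number $m\le t$, and sets $D_1,\dots,D_t\subseteq\{1,\dots,m\}$ with $D_j=\{j\}$ for $j\le m$. A *strategy* consists of functions $h_j:\{0,1\}^m\to\{0,1\}$ such that $h_j(c)$ depends only on the bits indexed by $D_j$, and $h_j(c)=c_j$ for $j\le m$. The *value* $\mathrm{val}(\Phi)$ is the maximum, over strategies, of the fraction of $c$ for which $(h_1(c),\dots,h_t(c))$ satisfies the CNF.

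The next two lemmas adapt arguments of Babai, Fortnow, and Lund (1991), and we claim no novelty for them. We give proofs because we need their conclusion in this particular form.

**Lemma 4.2.** *Let $\mathbb F$ be a finite field, let $r,\Delta\ge1$, and let $f:\mathbb F^r\to\mathbb F$. Let $E\subseteq\mathbb F^r$ have density at least $1-\eta$. Suppose that, on each axis-parallel line, $f$ agrees at the points of $E$ with a univariate polynomial of degree at most $\Delta$. Put $\theta=\eta+r\Delta/|\mathbb F|$. If $4r(\Delta+1)\theta\le1$, then some polynomial of degree at most $\Delta$ in each variable agrees with $f$ on a subset of $E$ that has density at least $1-2r\theta$ in $\mathbb F^r$.*

*Proof.* We use induction on $r$. The case $r=1$ is immediate. For $r>1$, put $\kappa=\Delta/|\mathbb F|$. Order the slices obtained by fixing the last coordinate by the fraction of their points that lie outside $E$, smallest first. If this fraction is $\eta'$ for slice number $\Delta+1$, then $(1-\kappa)\eta'\le\eta$, so $\eta'\le\eta+\kappa$. The induction hypothesis therefore applies to each of the first $\Delta+1$ slices, with the same $\theta$. Interpolate the resulting polynomials in the last coordinate to get a polynomial $P$.

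Let $W=\{z\in E:f(z)=P(z)\}$, and let $w$ be its density. If an axis-parallel line has more than $\Delta$ points in $W$, then all its points in $E$ are in $W$. Applying this to the lines in the last direction gives
$$w\ge1-2(r-1)(\Delta+1)\theta-\eta\ge1/2.$$
It also shows that, on any axis-parallel line, the variance of the indicator of $W$ is at most $\kappa$ plus the fraction of the line outside $E$. The Efron–Stein (1981) inequality bounds the overall variance by the sum, over the $r$ directions, of the average variance on lines in that direction. So $w(1-w)\le r(\kappa+\eta)\le r\theta$, and $1-w\le2r\theta$. ∎

**Lemma 4.3.** *For every language $L$ in NEXP, there is a polynomial-time map from inputs to pairs $(\Phi,\eta)$, with $\eta>0$ and $1/\eta$ polynomially bounded, such that $\mathrm{val}(\Phi)=1$ for inputs in $L$ and $\mathrm{val}(\Phi)<1-\eta$ for all other inputs.*

*Proof.* Babai, Fortnow, and Lund show that the following problem is NEXP-complete. We are given a Boolean formula $\chi(z,a_1,a_2,a_3)$, where $z=(w,b_1,b_2,b_3)$ has $r$ bits and the blocks $b_l$ have equal positive length. We ask whether some Boolean function $A$ makes $\chi(z,A(b_1),A(b_2),A(b_3))$ true for all $z$. After conjoining the conditions $b_l=b_{l'}\Rightarrow a_l=a_{l'}$ to $\chi$, we may equivalently ask for three functions $A_1,A_2,A_3$.

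Arithmetizing $\neg\chi$ over $\mathrm{GF}(2)$ gives a polynomial $P_0$, computed by a polynomial-size arithmetic formula, that vanishes at a Boolean point exactly when $\chi$ holds there. Let $\Delta\ge2$ be a polynomial bound on its total degree, and put $P_l=a_l^2-a_l$ for $l=1,2,3$. Let $\eta=1/(100r^2\Delta)$, and let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge r\Delta/\eta$. Consider the equations
$$P_e\big(z,A_1(b_1),A_2(b_2),A_3(b_3)\big)=\sum_{i=1}^rQ_{e,i}(z)(z_i^2-z_i),\qquad e=0,1,2,3.\tag{2}$$

If polynomials $A_l$ and $Q_{e,i}$ satisfy (2) identically, then restricting the $A_l$ to Boolean points solves the instance. Conversely, given a solution, take its multilinear extensions. Each left side then has degree at most $\Delta$ in each variable and vanishes on $\{0,1\}^r$. Dividing successively by the $z_i^2-z_i$ leaves a multilinear remainder, which must be zero. So (2) holds with all $Q_{e,i}$ of degree at most $\Delta$ in each variable.

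In $\Phi$, the string $c$ encodes $z\in\mathbb F^r$ bijectively. For each of the $3+4r\le7r$ functions $f$ among the $A_l$ and $Q_{e,i}$, we introduce variables encoding a value of $f$. These may depend on the arguments of $f$. For each argument $z_i$ of $f$, we also introduce variables encoding a univariate polynomial of degree at most $\Delta$. These may depend only on the other arguments of $f$.

A polynomial-size circuit checks (2), and checks that each univariate polynomial, evaluated at the corresponding $z_i$, gives the value of $f$. We convert the circuit to a CNF of the required form, using auxiliary variables that may depend on all of $c$. If the instance has a solution, then $\mathrm{val}(\Phi)=1$.

Now suppose that a strategy succeeds on at least a $1-\eta$ fraction of the points $z$. Apply Lemma 4.2 to each $f$, taking $E$ to be the projection of the successful points onto the arguments of $f$. Here $\theta\le2\eta$, so $f$ differs from a polynomial of degree at most $\Delta$ in each variable on at most a $4r\eta$ fraction of its domain. These polynomials satisfy (2) on a fraction at least $1-\eta-28r^2\eta>1/2$ of $\mathbb F^r$.

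Both sides of (2) have total degree at most $r\Delta^2$. By the Schwartz–Zippel lemma, a nonzero polynomial of this degree vanishes on at most a fraction $r\Delta^2/|\mathbb F|<1/2$ of the points. So (2) holds identically, and the instance has a solution. ∎

### 4.2 From formulas to boxes

Fix a dependency formula $\Phi$. By adding unused variables, assume that $t$ is a power of two. A *position* is a tuple $z=(c,j_1,j_2,j_3)$ with $c\in\{0,1\}^m$ and $j_l\in\{1,\dots,t\}$. We identify positions with strings of $p=m+3\log_2t$ bits.

Intuitively, three players report the values of $y_{j_1},y_{j_2},y_{j_3}$, and a referee checks their reports. Say that $\vec\beta\in\{0,1\}^3$ is *acceptable* at $z$ if

- $\beta_l=\beta_{l'}$ whenever $j_l=j_{l'}$,
- $\beta_l=c_{j_l}$ whenever $j_l\le m$, and
- setting $y_{j_l}=\beta_l$ for $l=1,2,3$ does not make all the literals of any clause false.

Let $I_{l,j}\subseteq\{1,\dots,p\}$ index all the bits of a position except those encoding $j_l$ and the bits of $c$ indexed by $D_j$. These are the bits that player $l$ must ignore when reporting on $y_j$.

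Put $X_0=\{0,1,2,3\}\cup(\{1,2,3\}\times\{0,1\})$, and $X_i=\{0,1\}^2$ for $1\le i\le p$. We write the elements of $\Omega=X_0\times\dots\times X_p$ as $(e,x,x')$, with $x,x'\in\{0,1\}^p$.

We define two kinds of states. Each state $s$ has a subcube $Z_s$ of positions, a set $I_s$ of bit indices, and a set $T_s\subseteq X_0$.

- There is a *player state* $s=(l,j,\beta)$ for each $l\in\{1,2,3\}$, $j\le t$, and $\beta\in\{0,1\}$. Here $Z_s=\{z:j_l=j\}$ and $T_s=\{l,(l,\beta)\}$. We put $I_s=\emptyset$ if $\beta=0$, and $I_s=I_{l,j}$ if $\beta=1$.
- There is a *referee state* $s=(\vec j,\vec\beta)$ whenever the set $Z_s$ of positions $(c,\vec j)$ at which $\vec\beta$ is acceptable is nonempty. Here $T_s=\{0\}\cup\{(l,1-\beta_l):l=1,2,3\}$ and $I_s=\emptyset$.

The only *$0$-side* of $s$ is $T_s$. For $i\ge1$, the state $s$ has one *$i$-side* for each value $b$ that bit $i$ takes in $Z_s$. This side is $\{(x_i,x_i'):x_i'=b\}$ if $i\in I_s$, and $\{(x_i,x_i'):x_i=b\}$ otherwise.

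A *box* is a product $B_0\times\dots\times B_p$ in which each $B_i$ is an $i$-side of some state. It is *pure* if one state has all of its sides. The pure boxes are the sets
$$B(s,z)=\{(e,x,x'):e\in T_s,\ \ x_i=z_i\text{ for }i\notin I_s,\ \ x_i'=z_i\text{ for }i\in I_s\}$$
with $z\in Z_s$.

Every element of $X_i$ lies in some $i$-side. Player states provide this for all elements other than $0\in X_0$. For that element we can use the referee state $((1,1,1),(0,0,0))$.

Call the $2^{p+2}$ elements $(l,z,z)$ with $l\in\{0,1,2,3\}$ *anchors*. Every box, pure or not, contains exactly one anchor, and we call the corresponding $z$ the position of the box. A box contains an element $(e,z,z)$ only if its position is $z$. For each $e$, it contains $(e,x,x')$ for at most a $2^{-p}$ fraction of the pairs $(x,x')$.

**Lemma 4.4.**

- *(a) If $\mathrm{val}(\Phi)=1$, then $2^{p+2}$ pure boxes cover $\Omega$.*
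- *(b) If $\Omega$ is covered by a family $\mathcal P$ of pure boxes with distinct anchors together with at most $\delta2^p$ extra boxes, then $\mathrm{val}(\Phi)\ge1-7t^3\delta$.*

*Proof.* For (a), take a strategy that always succeeds. At each position $z=(c,\vec j)$, put $\beta_l=h_{j_l}(c)$. Choose the boxes $B(s,z)$ for the three player states $(l,j_l,\beta_l)$ and the referee state $(\vec j,\vec\beta)$.

Given $(e,x,x')$, consider the four states chosen at position $x$. Their sets $T_s$ partition $X_0$, so one of them has $e\in T_s$. Let $z$ agree with $x'$ on $I_s$ and with $x$ elsewhere. If $I_s$ is empty, then $z=x$. Otherwise $s$ is a player state $(l,j,1)$, and changing the bits in $I_s$ changes neither $j_l$ nor $h_j(c)$. In both cases $s$ was also chosen at $z$, and $(e,x,x')\in B(s,z)$.

For (b), put $\psi_l(z)=1$ if $\mathcal P$ has a box with anchor $(l,z,z)$ and $0$-side $\{l,(l,1)\}$, and put $\psi_l(z)=0$ otherwise.

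Suppose that $z$ is not the position of an extra box. Then $(0,z,z)$ lies in a referee box of $\mathcal P$, whose triple $\vec\beta$ is acceptable at $z$. That box misses $((l,\beta_l),z,z)$, which must therefore lie in a box of $\mathcal P$ for player $l$ at position $z$. Hence $\psi_l(z)=\beta_l$. So $(\psi_1(z),\psi_2(z),\psi_3(z))$ is acceptable at all but a $\delta$ fraction of the positions.

We next show that $\psi_l$ nearly respects the dependency sets. Partition the positions into *cells*, where the cell of $x$ consists of the positions that agree with $x$ outside $I_{l,j_l}$. Choose $x$ and $x'$ uniformly and independently. Let $\tilde x$ agree with $x'$ on $I_{l,j_l}$ and with $x$ elsewhere, with $j_l$ read from $x$. Given their common cell, $x$ and $\tilde x$ are independent and uniform in it.

A box of $\mathcal P$ that contains $(l,x,x')$ belongs to player $l$. Either it has $\beta=0$ and position $x$, or it has $\beta=1$ and position $\tilde x$. So if $\psi_l(x)=1$ and $\psi_l(\tilde x)=0$, then $(l,x,x')$ lies in an extra box. This event has probability at most $\delta$. Writing $\rho$ for the mean of $\psi_l$ on the cell of $x$, we get $\mathbb E[\rho(1-\rho)]\le\delta$.

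Replace $\psi_l$ by its majority value on each cell. This changes a fraction $\mathbb E[\min(\rho,1-\rho)]\le2\delta$ of its values. The new function has the form $h^l_{j_l}(c)$, where $h^l_j$ depends only on the bits indexed by $D_j$. The three new functions give an acceptable triple at all but a $7\delta$ fraction of the positions.

Consequently, for all but a $7t^3\delta$ fraction of the strings $c$, they give an acceptable triple for every $\vec j$. For such a $c$, taking $\vec j=(j,j,j)$ shows that $h^1_j(c)=h^2_j(c)=h^3_j(c)$, and that this value is $c_j$ if $j\le m$. Taking $\vec j$ to list the variables of a clause shows that these values satisfy the clause. The strategy with $h_j=h_j^1$ for $j>m$ has the required value. ∎

### 4.3 From boxes to tree models

Number the states $1,\dots,S$, where $S\le6t+8t^3$. Apply the construction of Section 3.2, taking $K$ to be the least power of two for which $n$ exceeds both $p$ and $\binom{3\nu+3}{3}$. Both $K$ and $n$ are polynomial in $t$. For $p<i<n$, let $X_i$ be a singleton, which is the only $i$-side of every state. These added coordinates do not change the box problem.

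For $0\le i<n$, define a covering system $H_i$ as follows.

- A tile is a pair $(B,v)$ such that, for some state $s$, $B$ is an $i$-side of $s$ and $v\in V_s$.
- A point consists of an element $\xi\in X_i$ and, for each $i$-side $B$, a volley $\sigma_B$ made of tokens of the states that have $B$ as an $i$-side.
- The tile $(B,v)$ covers this point iff $\xi\in B$ and $v\notin\sigma_B$.

A point is *simple* if all its volleys $\sigma_B$ are restrictions of a single small volley. Let $H_i^-$ be the result of keeping only the simple points of $H_i$. It has polynomially many points and tiles. Put
$$H=\prod_iH_i,\qquad H^-=\prod_iH_i^-,\qquad k=2^{p+2}K.$$

**Lemma 4.5.** *A $22$-formula for $H$ can be constructed in polynomial time.*

*Proof.* For one group, consider the system whose tiles are its tokens and whose points are its strikes, where a token covers the strikes that omit it. There are at most 5 tokens and 16 strikes, so one gate with at most seven inputs represents this system.

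Taking the sum over the groups of $V_s$, and identifying the copies of the empty strike, gives a formula for the same relation between all the tokens and strikes of $V_s$. Taking the join over the states that have the $i$-side $B$ gives a formula for the condition $v\notin\sigma_B$. We make one such formula for each $B$, on fresh variables.

There are at most $6+8=14$ different $0$-sides, and at most four $i$-sides for $i>0$. Also, $|X_i|\le10$. The top gate for $H_i$ reads four $U$-variables naming $B$, four $X$-variables naming $\xi$, and the outputs of the at most 14 formulas just constructed. It checks that $\xi\in B$ and that the formula for $B$ is true. Finally, we conjoin the formulas for the $H_i$ using binary gates. ∎

**Lemma 4.6.**

- *(a) $k\le\tau(H^-)\le\tau(H)<\infty$.*
- *(b) If $\mathrm{val}(\Phi)=1$, then $\tau(H)=k$.*
- *(c) If $\tau(H^-)\le(1+\gamma)k$, then $\mathrm{val}(\Phi)\ge1-28K(K+1)t^3\gamma$.*

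*Proof.* Every point of $H_i$ is covered: choose a side $B$ containing $\xi$, a state with that side, and a token of that state outside $\sigma_B$. So $\tau(H)$ is finite, and clearly $\tau(H^-)\le\tau(H)$.

A tile of the product consists of a box and a row of tokens. Given a cover of $H^-$, sort its tiles by the anchors of their boxes. An anchor, together with any choice of one small volley for each coordinate, gives a point of $H^-$. Only tiles with that anchor can cover this point. So the rows of the tiles with any given anchor form a surviving list. By Proposition 3.4, each of the $2^{p+2}$ anchors has at least $K$ tiles. This proves (a).

For (b), take the pure boxes given by Lemma 4.4(a). For each such box $B(s,z)=\prod_iB_i$, use the $K$ tiles with this box and the rows $(v,\dots,v)$, $v\in V_s$. Given a point of $H$, choose one of these boxes that contains its $\Omega$-part. The volleys attached to the sides $B_i$ give $n$ strikes on $V_s$. By (1), they miss some token $v$, and the corresponding tile covers the point.

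For (c), take a cover of $H^-$ with at most $(1+\gamma)k$ tiles. If an anchor has exactly $K$ tiles, then by Proposition 3.4 all their tokens belong to one state $s$. All their sides are then sides of $s$, so these tiles all have the same pure box $B(s,z)$, where $z$ is the position of the anchor. Let $\mathcal P$ consist of these pure boxes.

At most $\gamma k$ anchors have more than $K$ tiles, and together they have at most $(K+1)\gamma k=4K(K+1)\gamma\,2^p$ tiles. Take the boxes of these tiles as the extra boxes. Considering points with empty volleys shows that $\mathcal P$ and the extra boxes cover $\Omega$. Now apply Lemma 4.4(b) with $\delta=4K(K+1)\gamma$. ∎

We can now prove the main result.

**Theorem 4.7.** *Deciding whether $M_1$ can explain $M_2$ with respect to $C$ using at most $k$ contexts, with $k$ given in binary, is NEXP-complete. For every fixed $\epsilon>0$, it is NEXP-hard to distinguish*
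$$\mu_C(M_1,M_2)=k\qquad\text{from}\qquad\mu_C(M_1,M_2)>(1+N^{-\epsilon})k,$$
*where $N$ is the number of variables. This holds even if both models are $22$-tree models, the only equation of $M_2$ is $C=1$, and $M_1\oplus M_2$ is defined. The same statements hold for the combination complexity of two models.*

*Proof.* There are at most exponentially many contexts and interventions. So in nondeterministic exponential time we can guess a set of contexts and check Definition 2.1, for one variable or for all shared variables.

For hardness, take $(\Phi,\eta)$ from Lemma 4.3, construct $H$ and $k$ as above, and put
$$\gamma=\frac{\eta}{28K(K+1)t^3}.$$
Then $1/\gamma$ is polynomially bounded. By Lemma 4.6, $\tau(H)=k$ on positive instances and $\tau(H)>(1+\gamma)k$ on negative ones.

Let $q=\lceil1/\gamma\rceil^{\lceil1/\epsilon\rceil}$. Replace $H$ by $H\times\mathit{EQ}^q$ and $k$ by $2^qk$. By Example 3.2, this preserves the two alternatives. The formula now has at least $q$ variables, so $N^{-\epsilon}\le\gamma$. Lemmas 4.5 and 3.3 give the required models. ∎

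The binary encoding of $k$ matters. If $k$ is unary, we can guess the contexts and verify them universally, so the problem is in $\Sigma_2^P$.

The construction also has a purely combinatorial consequence. The *direct product* of hypergraphs has as vertices the tuples of vertices, and as edges the Cartesian products of edges. A *transversal* is a set of vertices that meets every edge.

**Corollary 4.8.** *Given an explicit list of hypergraphs and a number $k$ in binary, deciding whether their direct product has a transversal of size at most $k$ is NEXP-complete.*

*Proof.* The product has at most exponential size, which gives membership. For hardness, view each $H_i^-$ as a hypergraph whose vertices are the tiles, with one edge for each point, consisting of the tiles that cover it. These hypergraphs have polynomial size. By Lemmas 4.3 and 4.6, $\tau(H^-)\le k$ exactly on positive instances. ∎

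There is a limit to the inapproximability of such explicit products. The fractional transversal number is multiplicative, and is within a factor of $1+\ln M$ of the transversal number, where $M$ is the number of edges of the product (Lovász 1975). So this factor can be achieved in polynomial time by solving one linear program for each hypergraph in the list.

## 5 Weighting Expert Opinions

FH give each mutually compatible set $I$ of experts a weight proportional to $f(Q_I,\mu_I)$. Here $\mu_I$ is the combination complexity, and $Q_I=\prod_{i\in I}p_i\prod_{i\notin I}(1-p_i)$, where $p_i$ is the confidence placed in expert $i$. They suggest three rules: using $Q_I$ unless the complexity exceeds a threshold, using $Q_I/\mu_I$, and using $Q_Ie^{-\mu_I}$.

**Corollary 5.1.** *The following problems are NEXP-hard, even for $22$-tree models with all confidences equal to $1/2$.*

- *(a) For two experts and the threshold rule, with the threshold given in binary as part of the input, distinguish whether $\{1,2\}$ has weight at least $1/4$ or weight $0$.*
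- *(b) For three experts and any fixed rule such that $f(Q,\mu)$ is strictly decreasing in $\mu$ when $Q>0$, decide whether $\{1,2\}$ has at least as much weight as $\{2,3\}$.*

*Proof.* Take $M_1$, $M_2$, and $k$ from the proof of Theorem 4.7. For (a), use $k$ as the threshold. On positive instances, at most four sets share the weight equally. On negative instances, $\{1,2\}$ exceeds the threshold.

For (b), note that $k=2^a$ for some integer $a$. We have $a\le|\vec X|$, since $k\le\mu_C(M_1,M_2)\le2^{|\vec X|}$. Take a formula for $\mathit{EQ}^a$ over $\vec X$ and fresh $U$-variables, in which only $a$ of the variables in $\vec X$ occur. Lemma 3.3 turns it into a tree model $M_3$ whose combination with the same $M_2$ is defined and has complexity exactly $k$. Since $Q_{\{1,2\}}=Q_{\{2,3\}}$, the first set has at least as much weight as the second iff $\mu_{\{1,2\}}\le k$. ∎

Part (b) covers both the inverse-proportional rule and the inverse-exponential rule. It also shows that the difficulty cannot be avoided by choosing some other strictly decreasing penalty.

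## 6 Conclusion

For binary tree models of bounded in-degree, it is easy to tell whether one expert can explain another. With in-degree 22, it is already NEXP-complete to tell whether she can do so with a given number of contexts. Thus the $\Pi_2^P$ upper bound of FH does not extend to explanation complexity unless NEXP $=\Pi_2^P$, and the linear-time algorithm for trees provably has no polynomial-time counterpart for that problem. The reason is that the mechanisms, although causally independent, must share one list of contexts.

We have not determined whether the lower bound holds for in-degree two, or whether explanation complexity can be approximated within a constant factor on tree models in polynomial time. The second question matters to a decision-maker who uses the inverse-proportional rule and needs only rough weights. Our hard instances also use a large focus set and exponentially many contexts, so they leave room for efficient methods that consider only very short explanations.

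## References

Alrajeh, D.; Chockler, H.; and Halpern, J. Y. 2018. Combining experts' causal judgments. In *Proc. AAAI*. Full version: arXiv:2005.10180.

Babai, L.; Fortnow, L.; and Lund, C. 1991. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* 1:3–40.

Berge, C., and Simonovits, M. 1974. The coloring numbers of the direct product of two hypergraphs. In *Hypergraph Seminar*, Lecture Notes in Mathematics 411.

Bollobás, B. 1965. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae* 16:447–452.

Efron, B., and Stein, C. 1981. The jackknife estimate of variance. *Annals of Statistics* 9:586–596.

Eiter, T., and Lukasiewicz, T. 2006. Causes and explanations in the structural-model approach: Tractable cases. *Artificial Intelligence* 170:542–580.

Feigenbaum, J.; Kannan, S.; Vardi, M. Y.; and Viswanathan, M. 1999. The complexity of problems on graphs represented as OBDDs. *Chicago Journal of Theoretical Computer Science*.

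Friedenberg, M., and Halpern, J. Y. 2018. Combining the causal judgments of experts with possibly different focus areas. In *Proc. KR*. arXiv:2005.10131.

Gupta, S.; Huang, B.; Impagliazzo, R.; Woo, S.; and Ye, C. 2025. The computational complexity of factored graphs. In *Proc. ITCS*.

Lovász, L. 1975. On the ratio of optimal integral and fractional covers. *Discrete Mathematics* 13:383–390.

McEliece, R. J., and Posner, E. C. 1971. Hide and seek, data storage, and entropy. *Annals of Mathematical Statistics* 42:1706–1716.

Monien, B. 1985. How to find long paths efficiently. *Annals of Discrete Mathematics* 25:239–254.

Papadimitriou, C. H., and Yannakakis, M. 1986. A note on succinct representations of graphs. *Information and Control* 71:181–185.

Peterson, G. L., and Reif, J. H. 1979. Multiple-person alternation. In *Proc. FOCS*.

ten Cate, B., and Dalmau, V. 2012. A note on the product homomorphism problem and CQ-definability. arXiv:1212.3534.

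Willard, R. 2010. Testing expressibility is hard. In *Proc. CP*, Lecture Notes in Computer Science 6308, 9–23.
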